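# Selecting acyclic probabilistic finite automata from incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards and Ankinakatte (2013) asked how an acyclic probabilistic finite automaton can be selected when data are missing. We treat a fixed alphabet, with entries missing independently at a known rate $\delta$ bounded away from one. Suppose there are $p$ variables, every edge is traversed with probability at least $\rho$, and states at the same level are separated by $\mu$ on the square-root scale. It is shown that the graph can be recovered from $(p/\rho\mu)^{O(\delta/\mu)}\,\mathrm{poly}(\log p,1/\rho,1/\mu)$ observations, in time polynomial in the size of the data. Over a stated parameter range, which includes inverse polylogarithmic $\rho$, every method needs $(p/\rho)^{\Omega(\delta/\mu)}$ observations. Without the condition on edges, maximum likelihood over separated automata of given width estimates the distribution from polynomially many observations when $\delta/\mu$ is bounded. Finally, under both conditions and for fixed $\mu$, the graph can be recovered from incomplete unphased genotypes in quasi-polynomial time.

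## 1 Introduction

Ron, Singer and Tishby (1998) introduced acyclic probabilistic finite automata (APFA), and proved that they can be learned efficiently from complete data when their states are distinguishable. Edwards and Ankinakatte (2013) developed them as context-specific graphical models for discrete longitudinal data. In both papers a model is selected by merging states, which requires knowing the state that each row of the data has reached. One missing value can destroy this knowledge.

Edwards and Ankinakatte list selection from incomplete data as an open problem. Discarding incomplete rows does not solve it. They mention a data set with 44991 variables, and if one per cent of its entries were missing at random, a row would be complete with probability about $10^{-196}$.

A small example shows both the difficulty and the way round it. Consider $m$ binary variables, each equal to 1 with probability $1/m$, where every 1 switches the process between two states. The stretch is fully observed with probability $(1-\delta)^m$. Filling the gaps with zeroes, however, gives the right word with probability $(1-\delta/m)^m\approx e^{-\delta}$, whatever the length. We cannot tell which rows have been filled correctly, but we can give the rows signed weights under which the incorrect ones nearly cancel. The price of missing data is then governed by the number of unpredictable steps that the process remembers. We shall see that distinguishability limits this number.

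Let $N^*$ be the number of rows needed to recover, with probability 0.9, the graph of every APFA with $p$ variables, separation $\mu$ and marginal edge probabilities at least $\rho$. The alphabet is fixed, and entries are missing independently at a known rate $\delta\le\delta_*<1$. Our main result is that

$$
\tfrac12\,(p/\rho)^{\delta/(24\mu)}\ \le\ N^*\ \le\ \rho^{-C}\,(p/\rho)^{C\delta/\mu} \tag{1}
$$

whenever

$$
\mu\le \tfrac14,\qquad p\ge 16/\mu^2,\qquad 2^{-\sqrt p}\le\rho\le\mu^2(\log_2p)^{-8}. \tag{2}
$$

The upper bound is attained by an algorithm that runs in time polynomial in the size of the data.

For instance, fix $\mu\le1/4$ and let $\rho=(\log p)^{-9}$. With complete data a polylogarithmic number of rows suffices. At any fixed positive missing rate the number becomes $p^{\Theta(\delta/\mu)}$. So selection with far fewer rows than variables is possible throughout this class when $\delta/\mu$ is small, and impossible when it is large.

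Section 2 defines the model class, and Section 3 reduces selection to estimating word probabilities. Section 4 bounds the memory of the process, and Section 5 describes how imputed words are checked. The selection algorithm is given in Section 6 and the lower bound in Section 7. Section 8 treats maximum likelihood without the condition on edges, and Section 9 treats unphased genotypes. Earlier work is reviewed in Section 10, and Section 11 discusses what remains open.

## 2 Separated Automata

Fix a finite alphabet $\Sigma$ with at least two symbols. An APFA is a directed multigraph with nodes on levels $0,\dots,p$. There is one root at level 0 and one sink at level $p$, and every node lies on a path between them. Each edge $e$ leads to the next level and carries a symbol and a probability $\pi(e)>0$. The edges leaving a node have distinct symbols, and their probabilities sum to one.

A random path from root to sink generates a row $X=(X_1,\dots,X_p)$. We call it the *true path* and write $I_i$ for its node at level $i$. The *graph* of the APFA is the multigraph with its symbols, up to renaming of nodes. The *width* is the largest number of nodes on a level. A *fork* is a node with more than one outgoing edge.

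Let $P_v(s)$ be the probability that the process, started at $v$, next emits the word $s$. The APFA is *$\mu$-separated* if for any distinct nodes $u,v$ on the same level there is a word $s$ with

$$
\Big(\sqrt{P_u(s)}-\sqrt{P_v(s)}\Big)^2\ge\mu .
$$

The word may have any length. The condition implies $|P_u(s)-P_v(s)|\ge\mu$. Conversely, a difference of $\mu'$ gives separation $\mu'^2/4$, so the distinguishable automata of Ron et al. (1998) are included.

Let $\Theta(p,\rho,\mu)$ be the class of $\mu$-separated APFA in which the true path traverses each edge with probability at least $\rho$. Such an APFA has width at most $1/\rho$, and an edge leaving a fork has $\rho\le\pi(e)\le1-\rho$.

The data are $N$ independent rows. Each entry is missing with probability $\delta$, independently of everything else. Known unequal rates can be brought to their maximum by deleting further entries.

Throughout, $p\ge2$, the numbers $\rho,\mu,\varepsilon$ lie in $(0,\frac12]$, and $\delta\le\delta_*<1$. All are known to the procedures. Positive constants $C$ and $c$ depend only on $|\Sigma|$ and $\delta_*$, and may change between occurrences. Arithmetic operations have unit cost.

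## 3 State Merging

A *table* for $v$ with error $\alpha$ is a finitely supported function $F_v$ such that $|F_v(s)-P_v(s)|\le\alpha$ for all words $s$.

Suppose that $P_v(s)$ can be estimated on request to within $20\zeta$. Start from the empty word, and request all one-symbol extensions of each word whose estimate is at least $40\zeta$. Give the value zero to words never requested. This produces a table with error $60\zeta$. Every nonempty word requested extends, by one symbol, a word of probability at least $20\zeta$. So the requests lie in a nonrandom set $\mathcal W_v$ of at most $Cp/\zeta$ words.

Now let the APFA belong to $\Theta(p,\rho,\mu)$, and let $\zeta\le c\mu\rho^2$. Suppose its graph is known up to level $i$. Suppose also that each node at that level has a table with error $240\zeta/\rho$, improved to $60\zeta$ at forks.

The edges leaving $v$ correspond to the symbols $b$ with $F_v(b)>\rho/2$. Give the target of such an edge the table $s\mapsto F_v(bs)/F_v(b)$ if $v$ is a fork, and $s\mapsto F_v(bs)$ otherwise. In either case the error is at most $240\zeta/\rho$. By separation, two edges have the same target exactly when their tables differ by less than $\mu/2$ at every word.

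Merging accordingly gives the graph up to level $i+1$. Each new node inherits the table of one incoming edge, which shows whether it is a forkbefore any further data are used. It therefore suffices to solve the following problem.

> Given the graph up to level $i$, estimate $P_v(s)$ to within $20\zeta$ for $s\in\mathcal W_v$, where $v$ is the root or a fork at level $i$.

We call the root and the forks *stopping nodes*.

Normalizing the one-symbol estimates over the outgoing edges gives transition probabilities $\hat\pi$. We put $\hat\pi=1$ on edges that do not leave forks. We call $\hat\pi$ *accurate* if all its errors are at most $100|\Sigma|\zeta$, as they are when the estimates have the stated precision.

## 4 The Memory of the Process

Define the *cost* of a path to be
$$
\kappa=\sum_e\{1-\pi(e)\},
$$
summed over its edges. A long path has small cost if it is nearly predictable. Write $\kappa_u(x)$ for the cost of the path from $u$ that spells $x$.

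Always $P_u(x)\le e^{-\kappa_u(x)}$. In $\Theta(p,\rho,\mu)$, a path of cost $\kappa$ has at most $\kappa/\rho$ edges leaving forks, and convexity of $-\log$ on $[\rho,1]$ gives

$$
P_u(x)\ge\rho^{2\kappa_u(x)}. \tag{3}
$$

Two paths between the same pair of levels are *rivals* if they spell the same word and end at different nodes. Appendix A proves that costly rivals seldom have comparable probabilities.

**Assertion I.** *Let $u\ne u'$ be nodes at level $j\le i$ of a $\mu$-separated APFA. Let $D$ be the set of words of length $i-j$ that spell rival paths from $u$ and $u'$. Then*
$$
\sum_{x\in D}\sqrt{P_u(x)P_{u'}(x)}\;e^{\mu\kappa_u(x)/10}\le 10/\mu .
$$

Call level $i$ *$(k,\beta)$-misleading* for a row if, for some $j<i$, the true path from level $j$ to level $i$ has a rival with these two properties:

- the rival has at least $\beta$ times the probability of the true path;
- at least one of the two paths has cost $k$ or more.

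Here path probabilities are conditional on their initial nodes.

If $P_{u'}(x)\ge\beta P_u(x)$, then $P_u(x)\le\sqrt{P_u(x)P_{u'}(x)/\beta}$. Apply Assertion I in both orders, average over $u=I_j$, and sum over $j$ and $u'$. For width at most $w$ this gives

$$
\Pr\{\text{level $i$ is $(k,\beta)$-misleading}\}\le\frac{20\,p\,w}{\mu\sqrt\beta}\,e^{-\mu k/10}. \tag{4}
$$

## 5 Imputation and Checking

We first turn each incomplete row into three copies with independent patterns of missing entries. Put
$$
\delta_1=\delta_3=\frac{1+\delta}2,\qquad \delta_2=\frac{4\delta}{(1+\delta)^2},
$$
so that $\delta_1\delta_2\delta_3=\delta$. A missing entry is hidden in all three copies. For an observed entry, draw three independent hiding indicators with probabilities $\delta_1,\delta_2,\delta_3$, conditioned on at least one copy showing the entry. Unconditionally, all the indicators are independent of each other and of $X$.

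Copy 1 will decide where imputation starts. Copy 2 is used to impute, and copy 3 to check.

To *impute from a node* $u$, follow the graph forwards from $u$. At each step take the symbol shown in copy 2. If it is hidden, draw a symbol from the transition probabilities of the current node. The imputation fails if the required edge is absent. If the complete row spells a path from $u$ of cost $\kappa$, that path is reproduced with probability

$$
q=\prod_e\big[1-\delta_2\{1-\pi(e)\}\big]\ \ge\ (1-\delta_2)^\kappa\ \ge\ e^{-C\delta\kappa}. \tag{5}
$$

For a word $z$ placed at specified positions, let $r(z)$ count the positions at which copy 3 shows a different symbol. Suppose $z$ is chosen without reference to the pattern of copy 3, and disagrees with $X$ in $m$ places. Then $r(z)$ is binomial with parameters $m$ and $1-\delta_3$. The following is a known device from population recovery (Polyanskiy, Suresh and Wu, 2017). Appendix B recalls the proof.

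**Assertion II.** *For $0<\eta<1$ there is an explicit function $g$ with $g(0)=1$ and $|g|\le\eta^{-C}$, such that $|\mathbb E\,g(R)|\le\eta$ whenever $R$ is binomial with parameters $m\ge1$ and $1-\delta_3$.*

Thus $g(r(z))$ is a nearly unbiased indicator that $z$ is correct, whatever the length of $z$.

## 6 Model Selection

Let the APFA belong to $\Theta(p,\rho,\mu)$, and let $\varepsilon$ be the precision wanted for its transition probabilities. Put
$$
L=\log\frac p{\rho\mu\varepsilon},\qquad k=\frac{C_0L}\mu,\qquad K=2k,\qquad M=\lceil K/\rho\rceil+2,
$$
$$
\zeta=\frac{c_0\,\varepsilon\mu\rho^3}K,\qquad \tau=(1-\delta_2)^K,\qquad \gamma=\frac{\rho^2\tau}{8M^2},\qquad\eta=\zeta\gamma .
$$
The constant $c_0$ is chosen small, and then $C_0$ large. Take $g$ from Assertion II with this $\eta$.

Since $N$ may be much smaller than $p$, we cannot use new rows at every level. Yet the imputations depend on estimates made at earlier levels. We handle this by arranging that each entry of copy 3 contributes to $\hat\pi$ at one level at most.

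### 6.1 The procedure

The *forced word* of a node is the word spelled from that node to the first fork or the sink. It is empty if the node is itself a fork.

Each row has its own *checkpoints*, of which the first is level 0. After a checkpoint $j$, the next is the first level $l>j$ such that no forced word of a level $j$ node both reaches level $l$ and agrees with copy 1 on positions $j+1,\dots,l$. Only the graph up to level $l$ is needed to decide this.

Between consecutive checkpoints the true path uses at least one edge leaving a fork, since otherwise its own forced word would still agree. Appendix C proves a bound in the other direction.

**Assertion III.** *Except with probability $\rho/4$, the true path has cost at most $CL$ between each two consecutive checkpoints, and after the last checkpoint.*

Number the checkpoints of a row from zero, and draw an offset uniformly from $\{0,\dots,M-1\}$. At each checkpoint congruent to the offset modulo $M$, the row begins an *attempt*.

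An attempt draws a uniform node $u$ at the current level $j$ and a uniform integer $m\in\{1,\dots,M\}$. It imputes from $u$, using $\hat\pi$, until it reaches its $m$th stopping node, counting $u$ if appropriate. It is abandoned if the imputation fails or reaches the sink, or on reaching the level where the next attempt begins.

Suppose that an attempt stops at $v$, on level $i$, having spelled $x$. Let $\hat\kappa$ and $\hat q$ be the cost of its path and the quantity in (5), both computed from $\hat\pi$. The row is *selected for $v$* if all the following hold.

1. $\hat\kappa\le K$, and either $\hat\kappa\ge k$ or $j=0$.
2. No rival has greater probability under $\hat\pi$.
3. An independent uniform variable on $[0,1]$ is at most $\tau/\hat q$.

The last condition compensates for the differing chances of reproducing different paths. By (5), $\tau/\hat q\le1$ under the first condition.

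For a word $s$, define
$$
S_v(s)=\sum_{\text{rows selected for }v}g\big(r(xs)\big),
$$
where each row uses its own $j$ and $x$. We estimate $P_v(s)$ by $S_v(s)/S_v(\emptyset)$ and proceed as in Section 3. All rows advance together, one level at a time. The work is polynomial in $N$, $p$ and $1/\zeta$.

### 6.2 The selected rows

We analyse a version of the procedure that is given the true graph, but estimates $\hat\pi$ as above and halts if $\hat\pi$ ceases to be accurate. If all its estimates on the sets $\mathcal W_v$ are within $20\zeta$, then by Section 3 and induction on the level, the actual procedure coincides with it.

Draw all auxiliary random variables in advance, separately for each row and level. Imputed symbols are obtained from uniform variables by inverting the distribution function.

Suppose $\hat\pi$ is accurate, and consider a path with $\min(\kappa,\hat\kappa)\le K+1$. It has at most $4K/\rho$ edges leaving forks. For small $c_0$, therefore,

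$$
|\hat\kappa-\kappa|\le1,\qquad q/2\le\hat q\le2q. \tag{6}
$$

On every edge, $|\log\hat\pi-\log\pi|\le\xi|\log\pi|$ with $\xi=C\zeta/\rho^2$. Let $\ell$ and $\ell'$ be the negative log-probabilities of our path and of a rival. By (3), $\ell\le CK/\rho$, so $4\xi\ell\le\log2$ for small $c_0$.

If the rival is at least as probable under $\hat\pi$, then $(1-\xi)\ell'\le(1+\xi)\ell$, so $\ell'\le\ell+\log2$. If it is at most as probable, then similarly $\ell'\ge\ell-\log2$. Hence:

$(*)$ *Whichever of the two paths is at least as probable under $\hat\pi$ has at least half the true probability of the other.*

Now suppose that the complete row spells this path. Consider the event that imputation reproduces it and condition 3 holds. This event depends on $\hat\pi$, but lies between two events $R^-\subseteq R^+$ that do not.

To define them, take the intervals of uniform variables that yield the correct symbols at forks under $\pi$. Shrink or enlarge these by $C\zeta$ at each end, and replace the threshold in condition 3 by $\tau/(2q)$ or $2\tau/q$. Each factor in (5) is at least $\rho$, so the product changes by at most a factor of two. Thus

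$$
\Pr(R^+)\le4\tau,\qquad\text{and}\qquad \Pr(R^-)\ge\tau/4\ \text{ if }\kappa\le K. \tag{7}
$$

By (4), we can choose $C_0$ so large that each level is $(k-1,\frac12)$-misleading with probability at most

$$
\frac{\zeta\rho^2}{3200\,pM^2}. \tag{8}
$$

Call a selected row *correct* if $x=(X_{j+1},\dots,X_i)$. We bound from below the number of correct rows that are truly at $v$, and from above the number that are not.

With probability at least $\rho/2$, a row has $I_i=v$, satisfies Assertion III, and is not $(k-1,\frac12)$-misleading at level $i$. For such a row, let $j$ be the last checkpoint from which the true path to $v$ has cost at least $k+1$. Put $j=0$ if there is none.

This path has cost at most $k+1+CL\le K-1$. It therefore contains at most $M$ stopping nodes, and fewer than $M$ checkpoints lie in $(j,i]$. With conditional probability at least $\rho/M^2$, an attempt begins at $j$, chooses $u=I_j$, and chooses the $m$ that corresponds to $v$. If $R^-$ also occurs, then (6) and $(*)$ show that the row is selected for $v$ and is correct.

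We have described an event $G_v$ of probability at least $\gamma$. It depends only on the row and its own auxiliary variables, so its occurrences in different rows are independent. By Chernoff's inequality,

$$
\text{at least $\gamma N/2$ rows selected for $v$ are correct and have $I_i=v$,} \tag{9}
$$

except with probability $e^{-\gamma N/8}$.

Conversely, suppose a correct row selected for $v$ has $I_i\ne v$. The imputed path is then a rival of the true path, so $j>0$. By (6) and $(*)$, level $i$ is $(k-1,\frac12)$-misleading. In addition, $R^+$ occurs for the path that $X$ spells from the initial node of the current attempt.

That node is determined by $X$, copy 1, the offset and the node draws. So (7) and (8) bound the probability of these two events together by $\zeta\gamma/(100p)$. Markov's inequality, applied to the total over all rows and levels, shows that with probability at least 0.99,

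$$
\text{for every $v$, at most $\eta N$ correct rows selected for $v$ have $I_i\ne v$.} \tag{10}
$$

Both (9) and (10) apply at every level that the procedure reaches.

### 6.3 The estimates

Fix a stopping node $v$ at level $i$, and a word $s\in\mathcal W_v$. Let $n(s)$ count the correct rows selected for $v$ that continue with $s$.

First condition on the auxiliary variables, and on all values and hiding indicators in columns $1,\dots,i$. The probabilities $\hat\pi$ used so far were computed from empty and one-symbol words at earlier levels, so they depend only on these columns. The set of correct selected rows is therefore fixed. Those with $I_i=v$ have independent continuations with law $P_v$. By Hoeffding's inequality, outside an event of probability $2e^{-2\eta^2N}$, (10) implies
$$
|n(s)-n(\emptyset)P_v(s)|\le2\eta N .
$$

Next condition instead on the complete rows, copies 1 and 2, the auxiliary variables, and those hiding indicators of copy 3 that have been examined in computing $\hat\pi$ at earlier levels. Again the selected rows and their words are fixed.

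If a row's current attempt began at level $j$, its previous attempts stopped before level $j$. Their contributions to $\hat\pi$ involved only columns up to $j$. So its indicators in copy 3 beyond column $j$ are unexamined, and remain independent with their original law. Assertion II and Hoeffding's inequality give
$$
|S_v(s)-n(s)|\le2\eta N,
$$
except with probability $2\exp(-\eta^CN)$.

Together with (9), these bounds give $|S_v(s)-n(\emptyset)P_v(s)|\le8\zeta n(\emptyset)$. Applying this also to the empty word shows that $S_v(s)/S_v(\emptyset)$ is within $20\zeta$ of $P_v(s)$. In particular $\hat\pi$ remains accurate, and the procedure does not halt.

There are at most $Cp^2/(\rho\zeta)$ pairs $(v,s)$. A union bound therefore gives total failure probability at most 0.1 once $N\ge\eta^{-C}L$. Finally, (5) gives $\eta\ge(\rho\mu\varepsilon/L)^Ce^{-C\delta L/\mu}$. This establishes our first theorem.

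**Theorem 1.** *Let an APFA belong to $\Theta(p,\rho,\mu)$, and let entries be missing independently at a known rate $\delta\le\delta_*$. Put $L=\log\{p/(\rho\mu\varepsilon)\}$. If*
$$
N\ge\Big(\frac L{\rho\mu\varepsilon}\Big)^{C}\Big(\frac p{\rho\mu\varepsilon}\Big)^{C\delta/\mu},
$$
*then with probability at least 0.9 the procedure returns the graph exactly, and every transition probability to within $\varepsilon$. Its running time is polynomial in $N$ and $p$.*

Taking $\varepsilon=\frac12$ gives the upper bound in (1) under (2).

## 7 A Lower Bound

The power of $p$ in Theorem 1 entered through a union bound in (4), and might be suspected to be an artefact. We now show that it is necessary. The construction carries a parity, and reveals it at a constant rate so that the states are separated. Most parities are therefore short-lived. But the survivors are gathered from many starting times, so that a substantial fraction of rows end with an old one.

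Assume (2), and put
$$
n=\lfloor1/(4\mu)\rfloor,\qquad\lambda=1-2^{-1/n},\qquad H=\lfloor\tfrac12\log_2p\rfloor,\qquad H'=\lfloor\tfrac12\log_2(1/\rho)\rfloor .
$$
Then $n\ge1/(8\mu)$, $2\mu\le\lambda\le\frac12$ and $H\ge4$.

Take a complete binary tree of height $H$, and add a chain of $H'$ vertices above its top. List the vertices in post-order, so that each follows its descendants. Each vertex is given a *block* of $n$ rounds. A round consists of three binary variables: a bit, a flag and a report. In rounds where the process is inactive it emits $000$.

The process starts active in the first leaf block, with parity zero. In an active round it emits a fair bit and adds it to the parity. It then emits a flag, which equals 1 with probability $\lambda$.

- If the flag is 0, the report is 0. The process moves to the next round of the block. After the last round it waits for the first round of the parent block.
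- If the flag is 1, the report is the parity. The parity is reset to zero, and the process waits for the next leaf block, if there is one.

One further variable follows the last block. If that block was completed without a flag, this variable is the parity plus $\theta$, modulo two. Otherwise it is zero. This defines two distributions, for $\theta=0,1$. They use at most $3n(2\sqrt p+H')+1\le p$ variables, and we pad them with zeroes.

Each is generated by an APFA whose states record the parity, the current or next active round, and any pending output. Merge the nodes that have identical distributions for the future. We check that the results belong to $\Theta(p,\rho,\mu)$.

*Separation.* From any node the process emits a deterministic word, followed either by a random bit or flag, or by the end of the row. Take two nodes on one level with different futures.

If their deterministic words conflict, some word has probability 1 from one node and 0 from the other. If one word is a proper prefix of the other, some word has probability at least $\lambda$ from the first node and 0 from the second. Otherwise the nodes reach the same random variable with different parities. An immediate flag and report then give a word with probability at least $\lambda/2\ge\mu$ from one node and 0 from the other.

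*Edge probabilities.* A block, once entered, is completed without a flag with probability $\frac12$. Let $y_h$ be the probability of so completing the top block of a subtree of height $h$, given that its first leaf is entered. Then $y_0=\frac12$ and
$$
y_h=\tfrac12\{1-(1-y_{h-1})^2\}=y_{h-1}(1-y_{h-1}/2).
$$
Hence $1/y_h\le1/y_{h-1}+1$, and $2y_H\ge2/(H+2)\ge1/H$.

A right subtree is entered when its left sibling is entered and fails. So any given subtree is entered with probability at least
$$
\prod_{h<H}(1-y_h)\ge\prod_{h<H}(1-y_h/2)^3=(2y_H)^3 .
$$
Its top block is then entered with probability at least $2y_H$. Allowing for the added chain, every block is entered with probability at least $2^{-H'}H^{-4}$.

For each edge there is a round, and a possible incoming parity, bit and flag in that round, which force the edge to be traversed. Given entry to the block, this event has probability at least $\lambda/8$. So each edge has marginal probability at least $\mu\sqrt\rho/(4H^4)$, which is at least $\rho$ by (2).

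*The two distributions.* The last block is completed with probability $y_H2^{-H'}\ge\rho$. Rows in which this happens are possible under only one value of $\theta$. So the graphs differ, and the distributions are at total variation distance at least $\rho$.

Now condition on the flags and the pattern of missing entries. The value of $\theta$ matters only if the last block is completed. In that case the final parity is the sum of the $n(H+H'+1)$ fair bits emitted since the last reset, and these bits affect no other variable. If any of them is missing, the parity is uniform and independent of all the other observed entries.

The laws of one incomplete row are therefore at total variation distance at most
$$
(1-\delta)^{n(H+H'+1)}\le(p/\rho)^{-\delta/(24\mu)},
$$
because $H+H'+1\ge\frac13\log_2(p/\rho)$. For $N$ rows the distance is at most $N$ times this. Identifying $\theta$ with probability 0.9 in both cases requires distance at least 0.8, and the theorem follows.

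**Theorem 2.** *Assume (2). Any procedure that recovers the graph of every binary APFA in $\Theta(p,\rho,\mu)$ with probability at least 0.9, from rows with independent missing rate $\delta$, needs*
$$
N\ge\tfrac12(p/\rho)^{\delta/(24\mu)} .
$$
*The same holds for estimating the distribution to within $\rho/3$ in total variation.*

## 8 Maximum Likelihood Estimation

Very rare edges cannot be recovered, but they need not prevent estimation of the distribution. We now drop the condition on edges, and consider all $\mu$-separated APFA with $p$ variables and width at most $w$. Put $Q=pw/(\mu\varepsilon)$.

Let $P$ and $P'$ be two distributions in this class, at total variation distance at least $\varepsilon$. We first show that their incomplete rows can be told apart.

Couple the processes maximally, symbol by symbol, for as long as they agree. They part with probability at least $\varepsilon$. Put $\alpha=\varepsilon/(|\Sigma|pw^2)$. Then there are nodes $v,v'$ at some level $i$ that the processes reach together, still agreeing, with probability at least $\alpha$, and a symbol $b$ with $|P_v(b)-P'_{v'}(b)|\ge\alpha$.

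Put $\sigma=\alpha/(4pw^2)$. By (4), we can choose $k=C\mu^{-1}\log Q$ so that, in either automaton, level $i$ is $(k,1)$-misleading with probability at most $\alpha\sigma/4$.

Among the outcomes that reach $(v,v')$ together, discard those that are misleading in either automaton. For each remaining outcome, let $j$ be the last level from which both paths to level $i$ have cost at least $k$, or 0 if there is none. One of the two paths then has cost at most $k+1$.

Classify the outcomes by $j$, the two initial nodes $u,u'$, and the automaton in which this last bound holds. Some class has probability at least $\sigma$. By symmetry we may suppose that the bound holds in the first automaton. Let $E$ be the set of words on positions $j+1,\dots,i$ that occur in this class. Then $P(E),P'(E)\ge\sigma$.

Suppose a row from $P$ lies in $E$ but has $I_i\ne v$. Then $j>0$, and the path from $u$ is a more probable rival of the true path, with cost at least $k$. So level $i$ is misleading. Hence $P(b\mid E)$ is within $\alpha/4$ of $P_v(b)$, and likewise for $P'$. It follows that

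$$
|P(Es)-P'(Es)|\ge\alpha\sigma/4\quad\text{for }s=\emptyset\text{ or for }s=b, \tag{11}
$$

where $Es$ denotes $E$ followed by $s$.

Impute from $u$ to level $i$ using the first automaton. If this gives a word $x\in E$, put $Z=g(r(xs))/q$, with $q$ as in (5). Otherwise put $Z=0$. Here we take $\eta=\tau\alpha\sigma/16$, where $\tau=(1-\delta_2)^{k+1}$.

Whatever the law of $X$, the mean of $Z$ is within $\eta/\tau$ of $\Pr(Es)$, and $|Z|\le\eta^{-C}/\tau$. By (11), its means under $P$ and $P'$ differ by at least $\alpha\sigma/8$. Since $Z$ is a randomized function of one incomplete row, the laws $P_\delta$ and $P'_\delta$ of that row are at total variation distance at least
$$
\Delta=Q^{-C(1+\delta/\mu)} .
$$

A standard bracketing argument (Wong and Shen, 1995) now applies. Round each edge probability of $P'$ up to a multiple of $h=\Delta^4/(32p|\Sigma|)$. This gives a measure $\bar P\ge P'$ of total mass at most $1+\Delta^4/16$. Therefore
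$$
\sum\sqrt{P_\delta\bar P_\delta}\le\sum\sqrt{P_\delta P'_\delta}+\Delta^2/4\le1-\Delta^2/4 .
$$
Under $P$, Markov's inequality shows that $\bar P$ has likelihood at least that of $P$ with probability at most $e^{-N\Delta^2/4}$. There are at most $(Cw/h)^{pw|\Sigma|}$ rounded measures, and a union bound completes the proof of the next result.

**Theorem 3.** *Let the true APFA be $\mu$-separated with width at most $w$, and let entries be missing independently at rate $\delta\le\delta_*$. Suppose that*
$$
N\ge\{pw/(\mu\varepsilon)\}^{C(1+\delta/\mu)} .
$$
*Then with probability at least 0.9, every $\mu$-separated APFA of width at most $w$ whose marginal likelihood is at least that of the truth is within $\varepsilon$ of the truth in total variation. In particular this holds for any maximizer over the class.*

Theorem 2, with $w=\lceil1/\rho\rceil$ and $\varepsilon=\rho/3$, shows that the term $\delta/\mu$ in the exponent has the right order.

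## 9 An Application to Unphased Genotypes

The program Beagle (Browning and Browning, 2007) fits APFA to genotypes. Here $\Sigma=\{0,1\}$, and a row is the coordinatewise sum $G=X+X'$ of two independent draws from the APFA. Its entries are again missing independently at rate $\delta$.

For a word $z$ at specified positions,
$$
\Pr(G=2z)=\Pr(X=z)^2 .
$$
So Assertion II, applied to copy 3 of the genotypes, estimates the probability of any single word. We use this to solve the problem of Section 3, with one word for each stopping node.

Let the APFA belong to $\Theta(p,\rho,\mu)$, and define $L$ as in Theorem 1. Take $\zeta=c\varepsilon\mu\rho^2/p$. An accurate $\hat\pi$ then gives every path probability to within a factor of two, and every cost to within one. Put $\beta=\zeta\rho$, and choose $k=CL/\mu$ so that the bound in (4) is less than $\rho$.

For each node $v$ at level $i$, some row through $v$ is then not $(k,\beta)$-misleading. Take the shortest final part of its path to $v$ with cost at least $k$, or the whole path if there is none. This has cost at most $k+1$, and each rival has less than $\beta$ times its probability.

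We can therefore find a path to $v$ with estimated cost at most $k+2$, whose rivals have at most $4\beta$ times its estimated probability. By (3), at most $\rho^{-2(k+3)}$ paths of each length from each node satisfy this cost bound. So exhaustive search takes time $\exp(CL^2/\mu)$.

Let $x$ be the word found. Then
$$
\Pr(X=x)\ge\rho^{2k+7},\qquad \Pr(I_i\ne v\mid X=x)\le16\beta/\rho=16\zeta .
$$
Using new rows at each level, estimate $\Pr(G=2xs)$ to within $(\zeta\rho^{2k+7})^2$ for $s\in\mathcal W_v$. By Assertion II and Hoeffding's inequality, $\exp(CL^2/\mu)$ rows suffice for all these estimates together. Truncate at zero and take square roots. The resulting estimate of $\Pr(X=xs)/\Pr(X=x)$ is within $20\zeta$ of $P_v(s)$, as Section 3 requires.

**Theorem 4.** *Let a binary APFA belong to $\Theta(p,\rho,\mu)$, and put $L=\log\{p/(\rho\mu\varepsilon)\}$. Suppose unphased genotypes are observed, with entries missing independently at a known rate $\delta\le\delta_*$. With probability at least 0.9, the graph can be recovered exactly, and the transition probabilities to within $\varepsilon$, using sample size and time $\exp(CL^2/\mu)$.*

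## 10 Related Recovery Problems

The guarantee of Ron et al. (1998) for state merging was extended to automata with cycles by Clark and Thollard (2004) and Palmer and Goldberg (2007). Balle, Castro and Gavaldà (2013) studied the role of distinguishability further. These results concern complete strings, and Section 3 is an adaptation of their merging step. The use of parity to construct hard automata goes back to Kearns et al. (1994), where the obstacle is computational. In Theorem 2 it is statistical, and arises within a class that is easy to learn from complete data.

Incomplete rows from an APFA follow a hidden Markov model. Mossel and Roch (2006) and Hsu, Kakade and Zhang (2012) learn such models under nonsingularity conditions. Separation compares states only in pairs, and does not imply these conditions.

The closest results for missing entries concern lossy population recovery, introduced by Dvir, Rao, Wigderson and Yehudayoff (2012). Moitra and Saks (2013) solved that problem in polynomial time for every fixed missing rate. Polyanskiy et al. (2017) determined its sample exponent. The random truncation in Assertion II follows their work and that of Orlitsky, Suresh and Wu (2016).

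These methods estimate individual word probabilities to a given additive error. The words that identify a state of an APFA may each have very small probability, and using them one at a time leads to the quasi-polynomial bound of Section 9. Theorem 1 pools these words by imputing them in one copy of the data and checking them in another.

Several other ingredients have precedents. The imputation step is a form of the sequential imputation of Kong, Liu and Wong (1994). Splitting a random pattern into independent patterns is the sprinkling device of percolation theory. Assertion I is an analogue of the synchronization theorem of Travers and Crutchfield (2011) for stationary sources. Their decay is exponential in elapsed time, at a rate that depends on the source. Ours is exponential in path cost, uniformly over $\mu$-separated automata.

## 11 Discussion

To our knowledge, these are the first finite-sample guarantees for selecting APFA from incomplete data. They identify the ratio $\delta/\mu$ as the quantity that governs the problem. The process forgets at a rate proportional to $\mu$ per unit of path cost, and the observer loses track of it at a rate proportional to $\delta$ on the same scale.

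The results also give accurate imputation. In Theorem 1, replacing $\varepsilon$ by $\varepsilon/(p|\Sigma|)$ puts the fitted distribution within $\varepsilon$ of the truth. The fitted conditional distribution of the missing entries is then within $2\varepsilon$ in total variation, on average over the observed entries. It can be computed by the forward-backward algorithm.

The limitations should be kept in view. The bounds match only up to constants in the exponent, and the procedure is not proposed as a practical replacement for Beagle. Its sample size is polynomial when $\delta/\mu$ is bounded, and Theorem 2 shows that some such restriction is unavoidable. Independence of the missing entries is essential to the checking step.

Two questions seem particularly worth pursuing. Theorem 3 is a statement about sample size only: can its accuracy be attained in polynomial time without a lower bound on the edge probabilities? And can the bound in Theorem 4 be made polynomial for fixed $\mu$, or is unknown phase inherently more costly than missing values?

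## References

Balle, B., Castro, J. and Gavaldà, R. (2013). Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science* 473, 46–60.

Browning, S. R. and Browning, B. L. (2007). Rapid and accurate haplotype phasing and missing-data inference for whole-genome association studies by use of localized haplotype clustering. *American Journal of Human Genetics* 81, 1084–1097.

Clark, A. and Thollard, F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5, 473–497.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *Proceedings of ITCS*.

Edwards, D. and Ankinakatte, S. (2013). Context-specific graphical models for discrete longitudinal data. arXiv:1311.5066.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78, 1460–1480.

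Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *Proceedings of STOC*.

Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *Journal of the American Statistical Association* 89, 278–288.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Proceedings of FOCS*. arXiv:1302.1515.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability* 16, 583–614.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 13283–13288.

Palmer, N. and Goldberg, P. W. (2007). PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science* 387, 18–31.

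Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of COLT*.

Ron, D., Singer, Y. and Tishby, N. (1998). On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences* 56, 133–152.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Travers, N. F. and Crutchfield, J. P. (2011). Asymptotic synchronization for finite-state sources. *Journal of Statistical Physics* 145, 1202–1223.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 339–362.

## Appendix A: proof of Assertion I

Write $\Phi(u,u')$ for the sum, and put $\Phi(u,u)=0$ and $\theta=\mu/10$. We use backward induction on $j$. When $j=i$ the sum equals one.

For $j<i$, choose a word $s$ that separates $u$ from $u'$. Let $\mathcal S$ consist of $s$, together with all words that follow $s$ and first depart from it at their last symbol. Every continuation to the sink begins with exactly one member of $\mathcal S$, so both $P_u$ and $P_{u'}$ sum to one over $\mathcal S$. With $h(y)=\sqrt{P_u(y)P_{u'}(y)}$, we obtain
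$$
\sum_{y\in\mathcal S}h(y)=1-\tfrac12\sum_{y\in\mathcal S}\Big(\sqrt{P_u(y)}-\sqrt{P_{u'}(y)}\Big)^2\le1-\mu/2 .
$$
From now on omit the words with $h(y)=0$.

Let $t\ge0$. Each edge has cost at most one. So every $y\in\mathcal S$ with $\kappa_u(y)>t+1$ extends the shortest prefix of $s$ whose cost exceeds $t$, and that prefix has probability at most $e^{-t}$ from $u$. By the Cauchy–Schwarz inequality, the sum of $h(y)$ over these words is at most $e^{-t/2}$. Integrating this tail bound gives
$$
\sum_{y\in\mathcal S}h(y)\big(e^{\theta\kappa_u(y)}-1\big)\le e^\theta-1+\frac{\theta e^\theta}{\frac12-\theta}\le4\theta .
$$
Hence $\sum_{y\in\mathcal S}h(y)e^{\theta\kappa_u(y)}\le1-\mu/10$.

A word in $D$ either begins with a member $y$ of $\mathcal S$, or is the proper prefix of $s$ of length $i-j$. The words beginning with $y$ contribute $h(y)e^{\theta\kappa_u(y)}$ times the value of $\Phi$ at the pair of nodes reached. The exceptional prefix, if present, contributes at most $e^{-\kappa/2+\theta\kappa}\le1$, where $\kappa$ is its cost. By induction,
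$$
\Phi(u,u')\le(1-\mu/10)(10/\mu)+1=10/\mu .\qquad\square
$$

## Appendix B: proof of Assertion II

Put $a=\delta_3/(1-\delta_3)\ge1$. Let $\Lambda$ be Poisson with mean $\nu=2\log(1/\eta)$, and define
$$
g(r)=(-a)^r\Pr(\Lambda\ge r).
$$
Then $g(0)=1$, and $|g(r)|\le\mathbb E\,a^\Lambda=\eta^{-2(a-1)}$. For $m\ge1$,
$$
\mathbb E\,g(R)=\delta_3^m\;\mathbb E\sum_{r\le\Lambda}(-1)^r\binom mr
=\delta_3^m\;\mathbb E\Big[(-1)^\Lambda\binom{m-1}\Lambda\Big]
=\delta_3^m\,e^{-\nu}\mathcal L_{m-1}(\nu),
$$
where $\mathcal L_n$ is the Laguerre polynomial. For all $n\ge0$ and $\nu\ge0$ we have $|\mathcal L_n(\nu)|\le e^{\nu/2}$ (Szegő, 1975, Section 7.21). So the mean has absolute value at most $e^{-\nu/2}=\eta$. $\square$

## Appendix C: proof of Assertion III

Fix a word $z$ placed after level $j$, and put $d=1-\delta_1$. For each level $l$ covered by $z$, let $\kappa_l$ be the cost of the true path from $j$ to $l$. Define
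$$
W_l=(1+d/2)^{\kappa_l}\,\mathbf 1\{\text{copy 1 agrees with $z$ on positions } j+1,\dots,l\},
$$
with $W_j=1$.

Given the past, let $\pi_z$ be the probability that the next symbol is the one prescribed by $z$. A disagreement is then observed with probability $d(1-\pi_z)$. The expected increase in cost is $1-\sum_e\pi(e)^2\le2(1-\pi_z)$, where the sum is over the edges leaving the current node.

Since $(1+d/2)^y\le1+dy/2$ for $0\le y\le1$, the conditional mean of the factor multiplying $W_l$ is at most
$$
1-d(1-\pi_z)+\tfrac d2\cdot2(1-\pi_z)=1 .
$$
So $W_l$ is a nonnegative supermartingale. By the maximal inequality, the cost reaches $t$ before any disagreement is observed with probability at most $(1+d/2)^{-t}$.

There are at most $p/\rho$ nonempty forced words. With $t=C\log(p/\rho)$, the probability that this happens for any of them is at most $\rho/4$. After any checkpoint, some forced word agrees with copy 1 until one step before the next checkpoint, or until the sink if there is no next one. Outside the exceptional event, every such stretch therefore has cost at most $t+1\le CL$. $\square$
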